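# Undecidability of exact multi-objective and multi-band $H_\infty$-synthesis with controllers of free order

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider $H_\infty$-synthesis with $k$ performance channels and a controller made of $p$ decentralized blocks of arbitrary finite order. For $pk\ge3$ we prove that no algorithm decides, from rational plant data, whether all closed-loop norms can be made smaller than 1. This includes an unstructured controller with three specifications. With five specifications the plant may have a single state. If the whole frequency axis is divided into a low and a high band with $k$ channels on each, then already for $pk\ge2$ no algorithm decides, from real algebraic data, whether the optimal worst-case level is at most 1. The plants are stable and have fixed, but large, dimensions, and all programs are convex. The results concern the exact threshold, not its approximation.

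**Keywords** Multi-objective $H_\infty$-control · Banded $H_\infty$-norm · Decentralized control · Controller order · Hilbert's tenth problem

## 1 Introduction

A flight control architecture has to meet several specifications at once, each on its own frequency range. Gabarrou, Alazard and Noll [1] model this by two controller blocks, four $H_\infty$-channels on a low band and two on a high band. They fix the controller structure and compute critical points of the resulting non-convex program. If the outcome misses the specifications, the designer wants to know whether a richer controller could meet them.

For one channel and an unstructured controller, Riccati equations or linear matrix inequalities (LMIs) answer this question, and the order of the plant suffices for the controller [2,3]. Accordingly, [1, Remark 6] attributes the difficulty of design to the simplicity of the controller. We show that there is a second obstacle. With several channels or blocks and free order, no algorithm answers the question, even when the problem is convex.

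Multi-objective problems of free order have long been approximated by finite-dimensional convex programs [4,5]. Decentralized problems are convex too under quadratic invariance [6]. Scherer [7] obtains an exact LMI test and an order bound for nested structures, and names multi-objective and quadratically invariant problems as further targets. Our results exclude such tests for these two classes in general. On the negative side, Megretski [8] shows that optimal decentralized model matching need not have a rational solution. The NP-hardness results [9,10] concern static gains, whose existence is decidable. Blondel and Gevers [11] exclude criteria built from rational operations and sign tests for simultaneous stabilization of three plants, which does not by itself exclude algorithms.

Our proofs start from the gain-phase relation: the phase of a minimum-phase filter winds infinitely often at a jump of its gain. Convex constraints can single out such filters, and their phases can be made to search for integer zeros of a polynomial. Testing integrality by sines is Richardson's idea [12]; see also [13]. We also use moment matrices as in [14] and a version of the familiar linearization of rational functions by Schur complements.

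Section 2 states the results and Sect. 3 prepares two tools. Section 4 treats norms on the full axis, and Sect. 5 treats banded norms.

## 2 Synthesis with free controller order

### 2.1 Plants and controllers

Put $z=(1-s)/(1+s)$. Stable proper transfer matrices are the rational functions of $z$ without poles in the closed unit disk. The bands $\Omega_{\rm low}=[0,1]$ and $\Omega_{\rm high}=[1,\infty]$, with their mirror images, correspond to the halves $\operatorname{Re}z\ge0$ and $\operatorname{Re}z\le0$ of the unit circle $\mathbb T$.

A controller is $K=\operatorname{diag}(K_1,\dots,K_p)$ with proper real-rational blocks of prescribed sizes and arbitrary order. The plants we construct are stable and have zero transfer from controls to measurements. Hence $K$ is stabilizing if and only if it is stable, and the closed-loop channels are affine:

$$T_r(K)=A_r+\sum_{\mu=1}^pB_{r\mu}K_\mu C_{r\mu}.\tag{1}$$

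Any real matrix polynomials $A_r,B_{r\mu},C_{r\mu}$ in $z$ define such a plant. Cascading all-pass sections gives a stable realization whose matrices are affine in the coefficients.

We write $\operatorname{He}X=X+X^*$, and $\delta_1,\delta_2,\dots$ for unit vectors in any dimension.

### 2.2 Main results

Fix a recursively enumerable, non-recursive set $\mathcal H\subset\mathbb N$.

**Theorem 1** *Let $pk\ge3$. There are plants $P_n$, $n\in\mathbb N$, of the form (1), with $p$ controller blocks and $k$ channels, such that $\|T_r(0)\|_\infty=1$ for all $r$ and*

$$\max_r\|T_r(K)\|_\infty<1\ \text{ for some stabilizing }K\quad\Longleftrightarrow\quad n\in\mathcal H.$$

*Their dimensions are independent of $n$, and their state-space entries are polynomials in $n$ with rational coefficients. For $p=1$, $k=5$, they can be chosen of order one.*

For $k$ channels on each band, define

$$\gamma^*=\inf_{K\ {\rm stabilizing}}\ \max_{r=1,\dots,k}\ \max\left\{\|T_r^{\rm low}(K)\|_{\infty,\Omega_{\rm low}},\ \|T_r^{\rm high}(K)\|_{\infty,\Omega_{\rm high}}\right\}.$$

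**Theorem 2** *Let $pk\ge2$. There is a computable sequence of plants $P_n$ of the form (1), with real algebraic data, fixed dimensions, $p$ controller blocks and $k$ channels on each band, such that $\gamma^*(P_n)\le1$ if and only if $n\notin\mathcal H$.*

The case $p=2$, $k=1$ of Theorem 2 has two blocks, as in [1], and just one specification on each band.

**Corollary 1** *For $pk\ge3$ and the dimensions of Theorem 1:*

1. *No algorithm decides whether a given controller minimizes $\max_r\|T_r\|_\infty$ over controllers of all orders.*
2. *No computable function of the plant data bounds the order needed to meet achievable specifications.*
3. *The set of plants with achievable specifications is not semialgebraic. So no fixed finite system of matrix inequalities or Riccati equations, depending semialgebraically on the plant, characterizes it.*

*Proof* For 1, take $K=0$. At fixed order, achievability is a first-order statement over the reals by the bounded real lemma. It is therefore decidable by Tarski's theorem, which gives 2. A semialgebraic set meets the curve $n\mapsto P_n$ in finitely many points and intervals, which would make $\mathcal H$ finite or cofinite. Projections of semialgebraic sets are semialgebraic, so 3 follows. □

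*Remark 1* The theorems do not prevent approximation of the optimal level within a given tolerance. They do not apply to the fixed-order program of [1]. Theorem 2 also uses bands covering the whole axis, whereas the high band in [1] is bounded.

## 3 Rigid filters and integer points

### 3.1 Rigidity

A gain bound and one interpolation condition can determine a filter completely.

**Lemma 1** *Let $q\in H^\infty$.*

*(a) Suppose $e,1/e\in H^\infty$, $q(0)=e(0)$, and $|q|\le|e|$ a.e. on $\mathbb T$. Then $q=e$.*

*(b) Let $F$ be holomorphic in the disk, with $\operatorname{Re}F$ between two positive constants, and let $x$ be the boundary function of $\operatorname{Re}F$. Suppose $q(0)=1/F(0)$ and $x|q|^2\le\operatorname{Re}q$ a.e. Then $q=1/F$.*

The inequality in (b) says $|q-\frac1{2x}|\le\frac1{2x}$, and $1/F$ satisfies it with equality.

*Proof* For (a), apply the maximum principle to $q/e$. In (b) we have $\operatorname{Re}q>0$ in the disk, and $q\ne0$ a.e. on $\mathbb T$. The positive harmonic function $\operatorname{Re}(1/q)$ has boundary values at least $x$. It therefore majorizes the Poisson integral $\operatorname{Re}F$ of $x$. The two functions agree at 0, hence everywhere. Thus $1/q-F$ is constant, and the constant is zero. □

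### 3.2 A polynomial test

By the Davis–Putnam–Robinson–Matiyasevich theorem [15], there is $D\in\mathbb Z[n,x_1,\dots,x_m]$ such that $n\in\mathcal H$ if and only if $D(n,\cdot)$ has an integer zero. Replacing each unknown by a difference, we may assume that for $n\in\mathcal H$ there is a zero in positive integers.

**Lemma 2** *Let $\kappa\ge3$. There is a rational polynomial $\Psi(n,u,y)$, even in $u=(u_0,\dots,u_m)$, such that for $n\in\mathbb N$:*

*(a) If $n\notin\mathcal H$ and $y\ge\max_j\operatorname{dist}(u_j/\kappa,\mathbb Z)^2$, then $\Psi(n,u,y)\ge0$.*

*(b) If $n\in\mathcal H$, then $\Psi(n,\kappa\nu,0)<0$ for some vector $\nu$ of positive integers.*

*(c) If $u_0=0$ and $y\ge0$, then $\Psi(n,u,y)>0$.*

*Proof* Let $d\ge1$ be the degree of $D$ in $x$, and let $\widetilde D$ be its homogenization in $x$ by a variable $x_0$. Let $c(n)$ be the sum of the squared coefficients of $D(n,\cdot)$. Choose an integer $b$ with $|b-\kappa^2|<1$, and put

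$$W=2d(1+c(n))(1+|u|^2)^d,\qquad \Psi=(u_0^2-b)^2+4\widetilde D(n,u)^2+W^2y-1.$$

Then (c) is clear, and (b) holds with $\nu=(1,x)$ for a positive zero $x$.

For (a), suppose $\Psi<0$, and let $\nu$ be an integer vector nearest to $u/\kappa$. From $|u_0^2-\kappa^2|<2$ we get $\nu_0=\pm1$. Moreover, $|\widetilde D(n,u/\kappa)|<1/2$. On the segment from $u/\kappa$ to $\nu$, all coordinates are bounded by $1+|u|^2$. The mean value theorem gives

$$|\widetilde D(n,\nu)-\widetilde D(n,u/\kappa)|\le\tfrac12W\sqrt y<\tfrac12.$$

The integer $\widetilde D(n,\nu)$ is therefore zero, and $n\in\mathcal H$. □

We shall use the conformal map $\chi(z)=\frac4\pi\arctan z$ of the disk onto the strip $|\operatorname{Re}\zeta|<1$. On $\mathbb T\setminus\{\pm i\}$ we write

$$\zeta=\chi(z)=\sigma+it,\qquad\sigma=\operatorname{sign}\operatorname{Re}z.$$

Thus $\sigma$ indicates the band, and $|t|\to\infty$ at the crossover frequency. Let $\rho_0<\dots<\rho_m$ be primes.

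## 4 Specifications on the full axis

To prove Theorem 1 we build plants for which a dual certificate of infeasibility exists exactly when $n\notin\mathcal H$.

### 4.1 Duality

Call a matrix measure $X$ on $\mathbb T$ *analytic* if $\int z^l\,dX=0$ for all $l\ge0$. If $X$ and $X^*$ are both analytic, then $X=0$. An analytic measure vanishing on an arc is also zero, by the F. and M. Riesz theorem and boundary uniqueness in $H^1$ [16].

**Lemma 3** *Let $B_{r\mu},C_{r\mu}$ be real Laurent polynomial matrices. Exactly one of the following holds.*

*(a) There is a stable $K$ with $\operatorname{He}\sum_\mu B_{r\mu}K_\mu C_{r\mu}\succ0$ on $\mathbb T$ for all $r$.*

*(b) There are measures $Z_1,\dots,Z_k\succeq0$, not all zero, such that*

$$\sum_rC_{r\mu}Z_rB_{r\mu}\quad\text{is analytic for }\mu=1,\dots,p.\tag{2}$$

*Proof* If both hold, integrate the matrices in (a) against the $Z_r$ and add the traces. The result is positive, but it vanishes by (2) and the Taylor expansion of $K$.

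Suppose (a) fails. Then no complex polynomial $K$ works either, since it could be averaged with $\overline{K(\bar z)}$. Among tuples of continuous Hermitian matrix functions, those generated by complex polynomials $K$ form a subspace disjoint from the open cone of positive definite tuples. By the Hahn–Banach and Riesz representation theorems, a nonzero tuple of measures $Z_r\succeq0$ annihilates this subspace. Testing with complex multiples of monomials gives (2). □

In our systems the matrices $zB_{r\mu}$ and $C_{r\mu}$ are polynomial, and we take

$$T_r(K)=z\Big(I-\sum_\mu B_{r\mu}K_\mu C_{r\mu}\Big).\tag{3}$$

We omit the factor $z$ when all $B_{r\mu}$ are polynomial. If all $\|T_r(K)\|_\infty<1$, then (a) holds. Conversely, (a) gives $\|T_r(\epsilon K)\|_\infty<1$ for small $\epsilon>0$. It therefore suffices to construct data for which (b) is equivalent to $n\notin\mathcal H$.

### 4.2 Switched filters

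Put $\alpha_j=\log\rho_j$ and define

$$a_j=\rho_j^\zeta,\qquad F_j=\sum_{l\ge0}\left[\chi\big(\rho_j^{\zeta-1-2l}\big)-\chi\big(\rho_j^{-\zeta-1-2l}\big)\right].$$

The function $F_j$ is holomorphic and odd in $\zeta$, with bounded real part. For $\sigma=1$ the real parts telescope. Using oddness on the other line, we find the boundary values

$$\sigma_j:=\operatorname{Re}F_j=\sigma\operatorname{sign}\cos(\alpha_jt)=\operatorname{sign}(\sigma\operatorname{Re}a_j).$$

For $\sigma=1$ we also have $\operatorname{Im}F_j=U_j(\alpha_jt)$, where

$$U_j(\vartheta)=\operatorname{Im}\chi(e^{i\vartheta})+2\sum_{l\ge1}\operatorname{Im}\chi(\rho_j^{-2l}e^{i\vartheta}).$$

This $2\pi$-periodic function maps $(-\pi/2,\pi/2)$ continuously onto $\mathbb R$. Set

$$e_j=2^{F_j},\qquad g_j=\frac1{2+F_j},\qquad u_j=\operatorname{Im}\frac1{g_j},\qquad y=\sum_j(\operatorname{Im}e_j)^2,$$

and take $\Psi$ from Lemma 2 with $\kappa=\pi/\log2$.

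**Lemma 4** *We have $\Psi(n,u,y)\ge0$ a.e. on $\mathbb T$ if and only if $n\notin\mathcal H$.*

*Proof* Since

$$|\operatorname{Im}e_j|\ge\tfrac12|\sin(\pi u_j/\kappa)|\ge\operatorname{dist}(u_j/\kappa,\mathbb Z),$$

Lemma 2(a) gives one direction. If $n\in\mathcal H$, take $\nu$ from Lemma 2(b), and choose $\vartheta_j\in(-\pi/2,\pi/2)$ with $U_j(\vartheta_j)=\kappa\nu_j$. The $\alpha_j$ are linearly independent over $\mathbb Q$. By Kronecker's theorem, $(\alpha_jt)_j$ comes arbitrarily close to $(\vartheta_j)_j$ modulo $2\pi$. By continuity, $\Psi<0$ on an arc. □

### 4.3 A moment problem

Introduce commuting complex indeterminates $\mathbf z,\mathbf a_j,\mathbf e_j,\mathbf g_j$, their conjugates, and real indeterminates $\boldsymbol\sigma,\boldsymbol\sigma_j$. In $\Psi$ substitute

$$u_j=\frac{\mathbf g_j^*-\mathbf g_j}{2i|\mathbf g_j|^2},\qquad y=-\frac14\sum_j(\mathbf e_j-\mathbf e_j^*)^2,$$

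and clear denominators by a power of $\prod_j|\mathbf g_j|^2$. This gives a polynomial $\Phi_n=\Phi_n^*$. Its coefficients are rational because $\Psi$ is even in $u$.

Fix $N\ge3$ bounding the degrees of all $\Phi_n$. Let $\mathcal N$ be the set of monomials of degree at most $N$, and put

$$R=|\mathcal N|\rho_m^{2N},\qquad\ell_\rho(x)=\tfrac12\rho^2(1+x)+\tfrac12\rho^{-2}(1-x).$$

We seek a linear map $\Lambda$ from polynomials of degree at most $2N$ to measures on $\mathbb T$. We require $\Lambda[|h|^2]\ge0$ for $\deg h\le N$, and the following conditions for all $j$.

| Row | Nonnegative measures | Analytic measures |
|---|---|---|
| 0 | $\Lambda[R-\sum_{h\in\mathcal N}\lvert h\rvert^2]$ | |
| 1 | $\Lambda[1-\lvert\mathbf z\rvert^2]$ | $z\Lambda[\mathbf z^*]-\Lambda[1],\ \ \Lambda[\mathbf z]$ |
| 2 | $\Lambda[1-\boldsymbol\sigma^2],\ \ \Lambda[(\boldsymbol\sigma\pm1)\operatorname{Re}\mathbf z]$ | |
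| 3 | $\Lambda[\ell_{\rho_j}(\boldsymbol\sigma)-\lvert\mathbf a_j\rvert^2]$ | $\Lambda[\mathbf a_j-1]$ |
| 4 | $\Lambda[1-\boldsymbol\sigma_j^2],\ \ \Lambda[(\boldsymbol\sigma_j\pm1)\boldsymbol\sigma\operatorname{Re}\mathbf a_j]$ | |
| 5 | $\Lambda[\ell_2(\boldsymbol\sigma_j)-\lvert\mathbf e_j\rvert^2]$ | $\Lambda[\mathbf e_j-1]$ |
| 6 | $\Lambda[\operatorname{Re}\mathbf g_j-(2+\boldsymbol\sigma_j)\lvert\mathbf g_j\rvert^2]$ | $\Lambda[2\mathbf g_j-1]$ |
| 7 | $\Lambda[\Phi_n]$ | |

**Lemma 5** *A nonzero $\Lambda$ exists if and only if $n\notin\mathcal H$.*

*Proof* i) Suppose $n\notin\mathcal H$. Let $\Lambda[h]$ be arc length multiplied by the value of $h$ at the functions $z,\sigma,a_j,\sigma_j,e_j,g_j$. Rows 0–6 hold by construction, and row 7 holds by Lemma 4.

ii) Conversely, let $\Lambda\ne0$ be a solution. By positivity and row 0, $\Lambda[1]\ne0$, and each $\Lambda[h]$ has a bounded density $E_z[h]$ with respect to $\Lambda[1]$. Almost everywhere, $E_z[1]=1$ and $E_z[|h|^2]\ge0$ for all $h$ of degree at most $N$.

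For an indeterminate $\mathbf v$ we thus have $|E_z\mathbf v|^2\le E_z|\mathbf v|^2$. Call $\mathbf v$ *sharp* if equality holds a.e. In that case the Cauchy–Schwarz inequality gives

$$E_z[\mathbf vh]=E_z[\mathbf v]E_z[h],\qquad E_z[\mathbf v^*h]=\overline{E_z[\mathbf v]}E_z[h]\qquad(\deg h\le N).\tag{4}$$

iii) Row 1 gives $|E_z\mathbf z|\le1$ and $\int(z\overline{E_z\mathbf z}-1)\,d\Lambda[1]=0$. Hence $E_z\mathbf z=z$ and $\mathbf z$ is sharp. Now $z\Lambda[1]=\Lambda[\mathbf z]$ is analytic, so the positive measure $\Lambda[1]$ is a multiple of arc length. Analyticity of $\Lambda[h]$ therefore means that $E_z[h]$ belongs to $H^\infty$ and vanishes at 0.

iv) By (4), row 2 gives $(E_z\boldsymbol\sigma\pm1)\operatorname{Re}z\ge0$ and $E_z\boldsymbol\sigma^2\le1$. Thus $E_z\boldsymbol\sigma=\sigma$, and $\boldsymbol\sigma$ is sharp. Row 3 gives $|E_z\mathbf a_j|^2\le E_z|\mathbf a_j|^2\le|a_j|^2$. By Lemma 1(a), $E_z\mathbf a_j=a_j$ and $\mathbf a_j$ is sharp.

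The same two arguments, applied to rows 4 and 5, show that $\boldsymbol\sigma_j$ and $\mathbf e_j$ are sharp with values $\sigma_j$ and $e_j$. Row 6, (4) and Lemma 1(b) show that $\mathbf g_j$ is sharp with value $g_j$. By (4), $E_z[\Phi_n]$ is a positive multiple of $\Psi(n,u,y)$. Row 7 and Lemma 4 give $n\notin\mathcal H$. □

We can write this problem as the search for a nonzero matrix measure $X\succeq0$ such that

$$\operatorname{tr}(M_lX)\ \text{ is analytic},\qquad l=1,\dots,L.\tag{5}$$

Indeed, let $X$ contain the block $(\Lambda[hh'^*])_{h,h'\in\mathcal N}$ and one further diagonal entry for each nonnegative measure in the table. The identities between the entries are imposed by requiring each difference and its conjugate to be analytic. Then $X=0$ exactly when $\Lambda=0$.

The $M_l$ have a fixed size $N_0$, and their coefficients are rational polynomials in $n$. Only one of them, say $M_1$, depends on $z$, and it is affine in $z$.

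### 4.4 Reducing the number of channels

We have to bring (5) into the form (2). Let $v=3LN_0$. List as $b_1,\dots,b_V\in\mathbb Z^v$ the unit vectors, the all-ones vector, and one difference $\pm(\delta_j-\delta_{j'})$ for each $j<j'$. Give the unit vectors weight $c_\alpha=-v$ and the others weight $c_\alpha=1$. Then

$$\sum_\alpha c_\alpha b_\alpha b_\alpha^\top=0.$$

Up to scaling this is the only relation, since without the all-ones vector the matrices form a basis of the symmetric matrices. With $J_\alpha=b_\alpha\otimes I$ and $J'_\alpha=c_\alpha b_\alpha^\top\otimes I$, we obtain

$$\sum_\alpha J_\alpha X_\alpha J'_\alpha=0\quad\Longleftrightarrow\quad X_1=\dots=X_V.\tag{6}$$

Partition $\{1,\dots,v\}$ into triples indexed by $(l,h)$, where $l\le L$ and $h\le N_0$. Orient the three differences within each triple so that they add up to zero. For these three indices $\alpha$ put

$$C_\alpha=\delta_l\delta_h^\top M_l,\qquad B_\alpha=\delta_h\delta_l^\top,$$

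of sizes $L\times N_0$ and $N_0\times L$. For the remaining indices put $C_\alpha=0$, $B_\alpha=0$. For every $X$,

$$\sum_\alpha J_\alpha XB_\alpha=0,\quad\sum_\alpha C_\alpha XJ'_\alpha=0,\quad\sum_\alpha C_\alpha XB_\alpha=3\operatorname{diag}_l\operatorname{tr}(M_lX).\tag{7}$$

Collect the $J_\alpha$ and $C_\alpha$ in block rows $J,C$, and the $J'_\alpha$ and $B_\alpha$ in block columns $J',B$. Define

$$\mathcal C=\begin{bmatrix}J&0\\0&J\\C&C\end{bmatrix},\qquad\mathcal B=\begin{bmatrix}J'&0&B\\0&J'&B\end{bmatrix}.$$

Finally, with $x=z+z^{-1}$, let $\mathcal D=\operatorname{diag}(d_1^+I,\dots,d_V^+I,d_1^-I,\dots,d_V^-I)$, where

$$d_\alpha^+=\frac{\alpha}{(V+1)^2}+x,\qquad d_\beta^-=\frac{\beta}{V+1}-x.$$

Measures of the size of $\mathcal D$ are partitioned conformably into blocks of size $N_0$.

**Lemma 6** *The following are equivalent.*

*(a) $n\notin\mathcal H$.*

*(b) There are $Y,Z\succeq0$, not both zero, such that $Y-Z\mathcal D$ and $\mathcal CZ\mathcal B$ are analytic.*

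*(c) There is a nonzero block-diagonal $Z\succeq0$ such that $\mathcal CZ\mathcal B$ is analytic.*

*Proof* i) Assume (a), and let $X\ne0$ solve (5). Let $Z$ be block-diagonal, with first $V$ blocks $X|_{\{x\ge0\}}$ and last $V$ blocks $X|_{\{x<0\}}$. Then $Y=Z\mathcal D\succeq0$, and (b) follows from (6) and (7).

ii) Assume (b). Each diagonal block of $Y-Z\mathcal D$ is Hermitian and analytic, hence zero. The corresponding function $d_\alpha^\pm$ is negative on an arc, so that diagonal block of both $Y$ and $Z$ vanishes there. By positivity, the entire block rows of $Y$ and $Z$ vanish on this arc. Analyticity now makes this block row of $Y-Z\mathcal D$ zero everywhere. Consequently,

$$Z\mathcal D=Y=Y^*=\mathcal DZ,\qquad Z\ne0.$$

Distinct functions $d_\alpha^+$ differ by nonzero constants, and so do distinct $d_\beta^-$. Hence the only possible off-diagonal blocks are $Z_{\alpha+,\beta-}$ and their adjoints. They are carried by the finite sets $\{d_\alpha^+=d_\beta^-\}$. These sets are pairwise disjoint, because the integers $\beta(V+1)-\alpha$ are distinct.

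The $(1,2)$ block of $\mathcal CZ\mathcal B$ is $\sum J_\alpha Z_{\alpha+,\beta-}J'_\beta$. It is analytic with finite support, hence zero. By disjointness every summand vanishes. Since $J_\alpha$ is injective and $J'_\beta$ is surjective, (c) follows.

iii) Assume (c). The $(1,1)$ and $(2,2)$ blocks of $\mathcal CZ\mathcal B$ are Hermitian, hence zero. By (6), $Z=\operatorname{diag}(I\otimes X^+,I\otimes X^-)$. By (7), $X^++X^-\ne0$ solves (5), so Lemma 5 gives (a). □

*Proof of Theorem 1* We may repeat channels and add idle controller blocks. For the first assertion it thus suffices to treat $(p,k)=(2,2),(1,3),(3,1)$. In each case we display the expressions (2), which determine the plant (3).

i) For $(2,2)$, take the unknowns $Y,Z$ and the expressions $Y-Z\mathcal D$ and $\mathcal CZ\mathcal B$. This is Lemma 6(b).

ii) For $(1,3)$, take the unknowns $Y,Z',Z''$ and the expression

$$\begin{bmatrix}I\\0\end{bmatrix}Y\begin{bmatrix}I&0\end{bmatrix}+\begin{bmatrix}I\\\mathcal C\end{bmatrix}Z'\begin{bmatrix}-\mathcal D&\mathcal B\end{bmatrix}+\begin{bmatrix}I\\-\mathcal C\end{bmatrix}Z''\begin{bmatrix}-\mathcal D&-\mathcal B\end{bmatrix}.$$

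Its diagonal blocks are those of Lemma 6(b) with $Z=Z'+Z''$. Its off-diagonal blocks vanish when $Z'=Z''=Z/2$. So it has a nonzero solution exactly when Lemma 6(b) holds.

iii) For $(3,1)$, take one unknown $X=\begin{bmatrix}Y&G\\G^*&Z\end{bmatrix}$ and the three expressions

$$\begin{bmatrix}I&\pm I\end{bmatrix}X\begin{bmatrix}I\\\mp\mathcal D\end{bmatrix}=Y-Z\mathcal D\pm(G^*-G\mathcal D),\qquad\begin{bmatrix}0&\mathcal C\end{bmatrix}X\begin{bmatrix}0\\\mathcal B\end{bmatrix}.$$

Adding the first two leads to Lemma 6(b). For the converse take $G=0$.

iv) For the first-order plant let $\Delta=\operatorname{diag}(I,2I,\dots,2VI)$. Use five unknowns $Y_r$ and the expression $\sum_r\Gamma_rY_r\Gamma'_r$, where

$$\begin{aligned}
\Gamma_1&=[I;I;0],&\Gamma'_1&=-\Gamma_1^\top,\\
\Gamma_2&=[I;-\Delta;0],&\Gamma'_2&=-\Gamma_2^\top,\\
\Gamma_3&=[0;I;0],&\Gamma'_3&=\Gamma_3^\top,\\
\Gamma_{4,5}&=[I;0;\pm\mathcal C],&\Gamma'_{4,5}&=[I,0,\pm\mathcal B].
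\end{aligned}$$

With $Z=Y_4+Y_5$, it equals

$$\begin{bmatrix}Z-Y_1-Y_2&Y_2\Delta-Y_1&(Y_4-Y_5)\mathcal B\\\Delta Y_2-Y_1&Y_3-Y_1-\Delta Y_2\Delta&0\\\mathcal C(Y_4-Y_5)&0&\mathcal CZ\mathcal B\end{bmatrix}.$$

If this is analytic, its Hermitian upper left $2\times2$ part vanishes. Then $Y_2$ commutes with $\Delta$, and $Z=(I+\Delta)Y_2$ is block-diagonal. Also $Z=0$ forces all $Y_r=0$. Conversely, given $Z$ as in Lemma 6(c), take

$$Y_2=(I+\Delta)^{-1}Z,\quad Y_1=\Delta Y_2,\quad Y_3=\Delta Z,\quad Y_4=Y_5=Z/2.$$

The variable $z$ occurs only in the row of $\mathcal C$ belonging to $M_1$, and affinely. Hence only one scalar measurement is dynamic. Since $z=-1+2/(1+s)$, one state suffices. □

## 5 Specifications on two bands

For Theorem 2 the band edge supplies the jump in gain, and the rigid filters are built inside the controller. Two channels then suffice: each filter is determined by one channel and read by the other.

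### 5.1 Cascades of rigid filters

An *expression* in $q_1,\dots,q_l\in H^\infty$ is a quotient of two polynomials in $\sigma$, the boundary functions $q_1,\dots,q_l$ and their conjugates. The coefficients must be algebraic and the denominator nonzero a.e.

A *cascade* is a finite list $q_1,q_2,\dots$ in $H^\infty$, with algebraic values at 0, such that for each $l$:

- We have $|q_l-c_l|=r_l>0$ a.e., where $c_l$ and $r_l^2$ are bounded expressions in $q_1,\dots,q_{l-1}$.
- The only $q\in H^\infty$ with $q(0)=q_l(0)$ and $|q-c_l|\le r_l$ a.e. is $q_l$.

The second property will always come from Lemma 1.

**Lemma 7** *There are a cascade and a polynomial $\Phi(\eta)$, whose coefficients are bounded real expressions in the cascade, with the following properties for $\eta=1/(1+n)$. We have $\Phi(\eta)\ge0$ a.e. if and only if $n\notin\mathcal H$. Moreover, $\Phi(\eta)>0$ near $t=0$ on both bands.*

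*Proof* i) We begin with an estimate. Let $f$ be real, even, bounded and Lipschitz on $\mathbb R$. The Schwarz integral

$$S[f](\zeta)=\frac12\int_{\mathbb R}\left[\tan\frac{\pi(\zeta-i\tau)}2+i\tanh\frac{\pi\tau}2\right]f(\tau)\,d\tau$$

is holomorphic in the strip and vanishes at 0. Its real part is bounded, with boundary values $\sigma f(t)$. On both lines its imaginary part is

$$\mathcal If(t)=\frac12\,{\rm p.v.}\!\int_{\mathbb R}\left[\coth\frac{\pi(t-\tau)}2+\tanh\frac{\pi\tau}2\right]f(\tau)\,d\tau.$$

Subtract from each hyperbolic function the sign of its argument. Since $f$ is even, this yields

$$\mathcal If(t)=\int_0^tf(\tau)\,d\tau+\int_0^\infty\frac{f(t-\tau)-f(t+\tau)}{e^{\pi\tau}-1}\,d\tau.\tag{8}$$

In particular, $\mathcal If$ is continuous and $\mathcal If(0)=0$.

Suppose also that $f=O((1+|t|)^{-b})$ with $b>0$. For $\tau\le|t|/2$, the last numerator is $O(\tau^{1/2}(1+|t|)^{-b/2})$, by the geometric mean of the Lipschitz bound and the size bound. The rest of the integral is exponentially small. Applying this to $f^\sharp(t):=2f(2t)-f(t)$ gives

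$$\mathcal If^\sharp(t)=\int_t^{2t}f(\tau)\,d\tau+O\big((1+|t|)^{-b/2}\big).\tag{9}$$

The purpose of the dilation is that no constant of integration appears in (9).

ii) The first filter of the cascade is $1/(2+\zeta)$, which is covered by Lemma 1(b). It makes $t$ an expression.

Next let $a,b$ be algebraic with positive real parts, let $l\in\{1,2\}$, and put

$$E_a(\zeta)=\frac{\Gamma(a+l(1+\zeta))}{\Gamma(\bar a+l(1-\zeta))},\qquad\gamma_a(t)=\frac{\Gamma(a+it)}{\Gamma(\bar a-it)},\qquad\Theta_{a,b}(t)=\frac{\gamma_a(t)\gamma_b(0)}{\gamma_b(t)\gamma_a(0)}.$$

Writing $(x)_l=x(x+1)\cdots(x+l-1)$, we have

$$E_a(1+it)=(a+ilt)_{2l}\,\gamma_a(lt),\quad E_a(-1+it)=\frac{\gamma_a(lt)}{(\bar a-ilt)_{2l}},\quad E_a(0)=\gamma_a(0)\frac{(a)_l}{(\bar a)_l}.$$

By Stirling's formula, $E_a/E_b$ and its inverse are bounded in the strip. Normalize this function to have value 1 at 0. Its boundary modulus is then $|(a+ilt)_{2l}/(b+ilt)_{2l}|^\sigma$, whose square is a bounded expression. By Lemma 1(a) we may append it to the cascade. In this way $\Theta_{a,b}(t)$ and $\Theta_{a,b}(2t)$ become expressions. Stirling's formula also gives $\Theta'_{a,b}=O(1/(1+|t|))$.

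iii) Take $\beta_j=\rho_j^{-1/2}$; these numbers are linearly independent over $\mathbb Q$. Use ii) for the functions

$$\lambda(t)=t\operatorname{Im}\Theta_{3/2,1}(t),\qquad C_j(t)=\operatorname{Re}\Theta_{1+i\beta_j/4,\,1-i\beta_j/4}(t).$$

They are even and Lipschitz. As $t\to+\infty$,

$$\lambda(t)\sim t,\qquad C_j(t)=\cos(\beta_j\log t+\theta_j)+o(1),$$

with constants $\theta_j$. Also $0\le\lambda\le|t|$, because for $t>0$

$$\arg\Theta_{3/2,1}(t)=2\int_1^{3/2}\sum_{l\ge0}\frac{t}{(x+l)^2+t^2}\,dx\in(0,\pi/2).$$

Define

$$h_j=\frac{C_j}{1+\lambda C_j^2},\qquad w_j=\frac{2+h_j}{2-h_j}.$$

Then $h_j$ and $\log w_j$ are even and Lipschitz, and

$$|h_j|\le1,\qquad h_j=O((1+|t|)^{-1/2}),\qquad\log w_j-h_j=O((1+|t|)^{-3/2}).$$

Complete the cascade by the filters $1/(4+S[h_j^\sharp])$ and $\exp S[(\log w_j)^\sharp]$. Lemma 1(b) applies to the first, with $x=4+\sigma h_j^\sharp$. Lemma 1(a) applies to the second, whose modulus is $(w_j(2t)^2/w_j(t))^\sigma$. With

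$$u_j=\mathcal Ih_j^\sharp,\qquad\varphi_j=\mathcal I(\log w_j)^\sharp,$$

both $u_j$ and $\sin^2\varphi_j$ are now expressions.

iv) By (9), $\varphi_j-u_j=O((1+|t|)^{-1/2})$. Fix an integer $C$ with $(\varphi_j-u_j)^2\le C/(1+\lambda)$ for all $j$ and $t$. It does not depend on $n$. The bounded expression

$$y=\sum_j\sin^2\varphi_j+\frac C{1+\lambda}$$

satisfies $y\ge\operatorname{dist}(u_j/\pi,\mathbb Z)^2$ for every $j$. Take $\Psi$ from Lemma 2 with $\kappa=\pi$. If $n\notin\mathcal H$, then $\Psi(n,u,y)\ge0$ everywhere.

v) Let $n\in\mathcal H$, with $\nu$ as in Lemma 2(b). On $[0,\pi/2-\beta_j\log2)$, the continuous function

$$\vartheta\mapsto\int_0^{\log2}\frac{dx}{\cos(\vartheta+\beta_jx)}$$

starts below $\pi$ and tends to infinity. It therefore equals $\pi\nu_j$ at some $\vartheta_j$. Kronecker's theorem gives a sequence $t\to+\infty$ along which $\beta_j\log t+\theta_j\to\vartheta_j$ modulo $2\pi$ for all $j$.

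Along this sequence, (9) and the substitution $\tau=te^x$ give $u_j\to\pi\nu_j$. Hence $\varphi_j\to\pi\nu_j$ and $y\to0$. By continuity, $\Psi<0$ on an interval.

Finally, put $\Phi(\eta)=\eta^e(1+|u|^2)^{-e}\Psi(\eta^{-1}-1,u,y)$ with a large fixed integer $e$. Positivity near $t=0$ follows from $u(0)=0$ and Lemma 2(c). □

### 5.2 Linearization

**Lemma 8** *Let $G$ be a bounded Hermitian matrix of expressions in the first $l$ filters of a cascade. Then $G$ is the Schur complement, onto the leading block, of a matrix*

$$\mathcal L=\mathcal L_0^\sigma+\operatorname{He}\sum_\nu q_{l_\nu}\delta_{a_\nu}\delta_{b_\nu}^\top,\qquad l_\nu\le l,$$

*whose trailing block is positive definite a.e. Here $\mathcal L_0^{\pm1}$ are constant algebraic Hermitian matrices. The indices $a_\nu,b_\nu$ are all distinct and belong to the trailing block. If $G$ is polynomial in $\eta\in[0,1]$ with bounded expressions as coefficients, one construction works for all $\eta$, and $\mathcal L_0^\sigma$ is polynomial in $\eta$.*

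*Proof* We use induction on $l$. For $l=0$ take $\mathcal L=G$.

i) Write $G=G_0/b$ with polynomial $G_0,b$ and $b>0$ a.e. Choose an integer $R$ with $RI-G\succ0$, uniformly in $\eta$, and put $G_1=RbI-G_0$. Then $G$ is the Schur complement of

$$\begin{bmatrix}RI&G_1\\G_1&bG_1\end{bmatrix}.$$

We may therefore assume that $G$ has polynomial entries.

ii) Put $v=q_l-c_l$. Since $v\bar v=r_l^2$, the form $x^*Gx$ is the sum of a form involving only earlier filters and terms $2\operatorname{Re}(\gamma v^d\bar x_ax_b)$. Here $d\ge1$, and $\gamma$ is a bounded expression in earlier filters.

For each such term introduce new coordinates $y_1,\dots,y_{2d}$, and write $y_0=x_b$. Let $\mu_h=-1$ for odd $h$ and $\mu_h=-v$ for even $h$, and put $\pi_h=\mu_{h+1}\cdots\mu_{2d}$. Replace the term by

$$\sum_{h=1}^{2d}|y_h-\mu_hy_{h-1}|^2+2\operatorname{Re}(\gamma\bar x_ay_{2d})+\sum_{h=1}^{2d}|\gamma\pi_h|^2|x_a|^2.\tag{10}$$

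This equals

$$\sum_{h=1}^{2d}\big|y_h-\mu_hy_{h-1}+\overline{\gamma\pi_h}\,x_a\big|^2+2\operatorname{Re}(\gamma v^d\bar x_ax_b).$$

So (10) is positive definite in the new coordinates, and minimizing over them recovers the term.

iii) Expand (10), using $|v|^2=r_l^2$. The filter $q_l$ occurs only in the terms $2\operatorname{Re}(q_l\bar y_hy_{h-1})$ with even $h$, which use disjoint pairs of coordinates. All other coefficients are bounded expressions in earlier filters. Apply the induction hypothesis to the matrix without the $q_l$-terms, and then restore these terms. Successive Schur complements compose, which proves the claim. Every step preserves polynomial dependence on $\eta$. □

### 5.3 Two channels on each band

Apply Lemma 8 to $\begin{bmatrix}1&-c_l\\-\bar c_l&r_l^2\end{bmatrix}$, which involves only $q_1,\dots,q_{l-1}$, and add $\operatorname{He}(q\,\delta_1\delta_2^\top)$. We call the result the *gate* of $q_l$. It has the output pair of coordinates $(1,2)$ and the input pairs $(a_\nu,b_\nu)$. When its inputs are the correct filters, it is positive semidefinite exactly when $|q-c_l|\le r_l$. For $q=q_l$ it has a kernel vector whose first two coordinates are $c_l-q_l$ and 1, both nonzero.

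Build a tree whose root is the matrix given by Lemma 8 for the scalar $\Phi(\eta)$ of Lemma 7. To each input pair of each node attach, as a child, a new copy of the gate of the filter required there. The tree is finite because filter indices decrease. Number its non-root nodes $1,\dots,M$.

Form the direct sum of the nodes at even depth ($r=1$), and that of the nodes at odd depth ($r=2$). A non-root node $h$ has an output pair in its own matrix and an input pair in its parent's. So it has exactly one pair $(a_h^r,b_h^r)$ in each sum. For a full $M\times M$ matrix $Q$ define

$$\mathcal M_r^\sigma(Q)=\mathcal M_{r,0}^\sigma+\operatorname{He}\sum_{h,h'}Q_{hh'}\delta_{a_h^r}\delta_{b_{h'}^r}^\top,$$

where $\mathcal M_{r,0}^\sigma$ is the direct sum of the constant parts. Let $Q^\circ$ be the diagonal matrix of the filters belonging to the nodes.

**Lemma 9** *There is $Q\in H^\infty$ with*

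$$Q(0)=Q^\circ(0),\qquad\mathcal M_1^\sigma(Q)\succeq0,\quad\mathcal M_2^\sigma(Q)\succeq0\quad\text{a.e.}\tag{11}$$

*if and only if $n\notin\mathcal H$.*

*Proof* If $n\notin\mathcal H$, take $Q=Q^\circ$. Conversely, assume (11). We show, starting from the leaves, that row $h$ and column $h$ of $Q$ agree with those of $Q^\circ$.

Suppose this holds for the children of $h$. In the matrix $\mathcal M$ containing node $h$, the corresponding diagonal block is then its gate, with correct inputs and with output $Q_{hh}$. The definition of a cascade gives $Q_{hh}=Q^\circ_{hh}$.

Extend the kernel vector of this gate by zeros to a vector $x$. Since $\mathcal M\succeq0$ and $x^*\mathcal Mx=0$, we have $\mathcal Mx=0$. If $h'$ is neither $h$ nor a child of $h$, the rows $a_{h'}$ and $b_{h'}$ of this equation read

$$Q_{h'h}x_{b_h}=0,\qquad\overline{Q_{hh'}}x_{a_h}=0.$$

Both entries of $Q$ therefore vanish, which completes the induction. Thus $Q=Q^\circ$, and the root block gives $\Phi(\eta)\ge0$ a.e. Lemma 7 applies. □

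*Proof of Theorem 2* i) Put the coordinates $a_h^r$ first, then the $b_h^r$, then the others. This gives

$$\mathcal M_r^\sigma(Q)=\begin{bmatrix}X&G+[Q\ \ 0]\\(G+[Q\ \ 0])^*&X'\end{bmatrix},$$

where $X,X',G$ depend only on $r,\sigma,\eta$.

On each band, every node matrix is positive definite for some values of its variables. For a gate, take correct inputs and $q=c_l$ at a generic boundary point. For the root, take a generic point where $\Phi(\eta)>0$. As $X$ and $X'$ are direct sums of constant principal submatrices of the nodes, they are positive definite.

For $Q=Q^\circ(0)+zK$, the inequality $\mathcal M_r^\sigma(Q)\succeq0$ is therefore equivalent to $\|T_r^\sigma(K)\|\le1$, where

$$T_r^\sigma(K)=X^{-1/2}\big(G+[\,Q^\circ(0)+zK\ \ \ 0\,]\big)X'^{-1/2}.\tag{12}$$

Use $\sigma=1$ on $\Omega_{\rm low}$ and $\sigma=-1$ on $\Omega_{\rm high}$. The matrices $X,X',G$ are fixed polynomials in $\eta=1/(1+n)$. Hence the data in (12) are algebraic, of fixed size, and computable from $n$. For the moment we allow complex coefficients, and show that $\gamma^*\le1$ is equivalent to solvability of (11).

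ii) If $\gamma^*\le1$, a minimizing sequence gives functions $Q$ which are bounded in $H^\infty$, by (12). A weak-$*$ cluster point satisfies (11).

iii) Conversely, let $Q$ satisfy (11), and regard it as a function on the strip. Let $\mathcal K_\sigma$ be the compact convex set of matrices satisfying both inequalities on the line $\sigma$. The average

$$Q_\epsilon(\zeta)=\frac1{2\epsilon}\int_{-\epsilon}^{\epsilon}Q(\zeta+i\tau)\,d\tau$$

has bounded derivative. It thus extends continuously to the closed strip, with boundary values in $\mathcal K_\sigma$. By Cauchy's theorem, its means over $0\le t\le T$ on the two lines differ by $O(1/T)$. Hence there is a matrix $Q_\infty\in\mathcal K_1\cap\mathcal K_{-1}$.

The function $\psi=e^{\epsilon\zeta^2}$ stays within $O(\sqrt\epsilon)$ of $[0,1]$ on the strip, and tends to 0 at its ends. So $\psi Q_\epsilon+(1-\psi)Q_\infty$ is continuous on the closed disk. On each closed half circle it lies within $O(\sqrt\epsilon)$ of the corresponding $\mathcal K_\sigma$. Its value at 0 tends to $Q^\circ(0)$ as $\epsilon\to0$. Approximate it uniformly by polynomials in $z$ and correct the constant term. This gives $\gamma^*\le1$. By Lemma 9, we conclude that $\gamma^*\le1$ if and only if $n\notin\mathcal H$.

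iv) To obtain real data, replace each coefficient matrix $A$ by

$$\mathcal R(A)=\begin{bmatrix}\operatorname{Re}A&-\operatorname{Im}A\\\operatorname{Im}A&\operatorname{Re}A\end{bmatrix}.$$

The matrix $\mathcal R(T)(z)$ is unitarily equivalent to $\operatorname{diag}(T(z),\overline{T(\bar z)})$, so banded norms are preserved. With $\mathcal J=\mathcal R(iI)$, any real controller $K$ of the doubled size may be replaced by $(K+\mathcal J^\top K\mathcal J)/2$. By convexity this increases none of the norms, and the result is $\mathcal R(K')$ for a stable complex $K'$. Thus $\gamma^*$ is unchanged. This proves the case $p=1$, $k=2$.

v) For $p=2$, $k=1$, replace the two channels $A_r+B_rKC_r$ on each band by

$$\begin{bmatrix}A_1&0\\0&A_2\end{bmatrix}+\begin{bmatrix}B_1\\B_2\end{bmatrix}K_1\begin{bmatrix}C_1&C_2\end{bmatrix}+\begin{bmatrix}B_1\\-B_2\end{bmatrix}K_2\begin{bmatrix}C_1&-C_2\end{bmatrix}.$$

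The diagonal blocks are the old channels at $K=K_1+K_2$. The other blocks vanish for $K_1=K_2$. Hence the optimal value is again unchanged. Larger $p,k$ are obtained by adding idle blocks and repeating channels. □

## 6 Conclusion

For controllers of free order, exact $H_\infty$-synthesis is undecidable with three channels, with three blocks, or with two of each. When the axis is divided into two bands, the test $\gamma^*\le1$ is undecidable, for algebraic data, with two channels per band or with two blocks. A general design method for these classes which always terminates must therefore give something up, for instance by fixing the controller structure as in [1] or by accepting a tolerance.

Our arguments do not settle the case $pk=2$ on the full axis, or that of one unstructured controller with a single channel on each band.
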